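# Online Assortment Optimization with Reusable Resources: The Value of Knowing Usage Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online assortment optimization with reusable products, fixed prices, substitutable choice, and $T$ users who arrive at adversarially chosen epochs. The successive uses of each unit last for i.i.d. times whose distribution depends only on the product. The myopic policy is known to be 1/2-competitive against a benchmark that knows the arrivals but not these times. We ask what happens when the benchmark can also read each unit's sequence of usage times in advance, while user choices stay random. We show that the worst-case competitive ratio of the myopic policy is then $\Theta(\sqrt{\log\log T/\log T})$. No policy that cannot read the sequences has a better order, even with a single product and full knowledge of the arrivals. In the worst case, multiplying all inventories by $\Theta(\sqrt{\log T})$ is necessary and sufficient to restore a constant ratio. No extra inventory is needed if usage times have a bounded ratio of mean to median. The analysis turns the benchmark's schedule into a monotone path among random obstacles and bounds all such paths at once.

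**Keywords:** assortment optimization • reusable resources • hindsight benchmark • competitive ratio

## 1. Introduction

A platform that rents out servers or machines faces two kinds of uncertainty. It does not know which users will come, and it does not know how long each use will last. Gong et al. (2022) showed that the first kind costs at most a factor of two when usage times depend only on the product. Offering each user the best assortment of available products earns half as much as a clairvoyant who knows all arrivals.

Their proof stores the usage times of each unit in a *coupling queue*, from which the clairvoyant draws samples in order. The clairvoyant may not look inside the queue. In this paper, we ask how much it would gain by looking.

The question goes to the meaning of their assumption. If usage times belong to the product and not to the user, then each unit carries a sequence of times $D_1,D_2,\dots$, and its $i$-th use lasts $D_i$ no matter who is served. For matching, the best allocation given these sequences is the offline optimum in the usual sense. It cannot skip a long use. It can, however, serve a few extra users so that the long use begins just before a lull in demand.

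Goyal et al. (2021, Appendix H.1) showed that no nontrivial guarantee is possible against a benchmark that knows the realized durations, when durations are indexed by resource and arrival. To see why, take $c$ units and $c^2$ users, and give each unit–user pair its own duration, $0$ or $\infty$ with equal probability. An online policy serves at most $2c$ users in expectation, whereas the benchmark serves almost all of them by pairing users with units that return at once. That benchmark exploits a dependence of the realized time on the user. We show that without this dependence the gap falls from polynomial to less than $\sqrt{\log T}$, although it remains unbounded.

### 1.1. Mathematical Formulation

Product $j$ has a fixed price $r_j\ge0$, an inventory of $c_j$ units, and a usage time distribution $F_j$ on $[0,\infty]$. Users $t=1,\dots,T$ arrive at arbitrary epochs $a_1<\dots<a_T$. Each is offered a set $S$ of products that have a free unit, taken from a feasible family that is closed under subsets. User $t$ selects $j\in S$ with probability $\phi^t(j,S)$, independently of everything else given $S$. The seller then collects $r_j$ and hands over a free unit of $j$. An oblivious adversary fixes the epochs and the choice models. We make the two assumptions of Gong et al. (2022).

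**Assumption 1.** *If $j\in S\subseteq S'$, then $\phi^t(j,S)\ge\phi^t(j,S')$.*

**Assumption 2.** *Each unit of product $j$ has its own sequence $D_1,D_2,\dots$ of i.i.d. samples from $F_j$, independent across units. If user $s$ starts the $i$-th use of the unit, that use is over for a later user $t$ exactly when $a_t-a_s\ge D_i$.*

A policy is *nonanticipating* if it learns nothing about $D_i$ before starting the $i$-th use. The *myopic policy* offers a feasible set of available products that maximizes $\sum_{j\in S}r_j\phi^t(j,S)$. It breaks ties and picks units by any nonanticipating rule. We compare three expected revenues:

- ALG is that of the myopic policy.
- OPT is that of the best nonanticipating policy that knows all epochs, choice models and distributions.
- HIND is that of the best policy that, in addition, knows the sequence of every unit from the start. We call this the *hindsight benchmark*.

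The hindsight benchmark does not foresee user choices. When choices are deterministic, as in matching, it knows everything. For an integer $\rho\ge1$, we write $\mathrm{ALG}_\rho$ and $\mathrm{OPT}_\rho$ for the revenues when each $c_j$ is replaced by $\rho c_j$. HIND always uses the original inventories.

### 1.2. Our Contributions

We determine the order of the best competitive ratio against the hindsight benchmark, and show that the myopic policy attains it.

**Guarantee for the myopic policy.** Under Assumptions 1 and 2, for all inventories and usage distributions,
$$\mathrm{ALG}\ \ge\ \Omega\Big(\sqrt{\tfrac{\log\log T}{\log T}}\Big)\cdot\mathrm{HIND}.$$
The policy needs no information about the distributions. If each $F_j$ has mean at most a constant times its median, as exponential and geometric distributions do, the ratio is constant.

**Impossibility result.** There are instances on which OPT is only an $O(\sqrt{\log\log T/\log T})$ fraction of HIND. They have one product with many units, identical users, irregularly spaced epochs, and a heavy-tailed usage distribution that depends on $T$. Thus, in the worst case, knowing all future arrivals does not improve on the order of the myopic guarantee.

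**Extra inventory.** More generally, let $1\le\rho\le\sqrt{\log T}$ and $\Gamma=\sqrt{\log T}/\rho$. The worst-case values of $\mathrm{ALG}_\rho/\mathrm{HIND}$ and $\mathrm{OPT}_\rho/\mathrm{HIND}$ are both $\Theta(\sqrt{\log(e\Gamma)}/\Gamma)$.

### 1.3. Challenges and New Techniques

The queue coupling needs each usage time to be independent of the decision to start that use. The occupancy constraints of the fluid LP need the same property. The hindsight benchmark violates it by design, so neither tool applies.

We first replace real time by a *clock*, obtained from a minimax argument. On this clock, any schedule of a unit is a monotone path that must pass through a random set at each step. A path that dodges obstacles on many scales must bend on many scales. Its slope, viewed at finer and finer scales, is a nonnegative martingale, and this limits the total bending. The square root comes from summing over $\log T$ scales. The factor $\sqrt{\log\log T}$ comes from the lower tail of the martingale. The hard instances are built on the same tail.

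### 1.4. Related Work

Against nonanticipating benchmarks, Goyal et al. (2021) obtained the optimal ratio $1-1/e$ for large inventories, and Baek and Wang (2023) refined the guarantee of the greedy policy. For matching with unit inventories, Delong et al. (2024) beat 1/2 with a common deterministic duration. Bei et al. (2026) did so with stochastic durations, obtaining 0.511 for unweighted and 0.500034 for weighted resources. Niazadeh and Udwani (2026) survey the proof techniques. Per-unit sequences serve as a description of sample paths in Goyal et al. (2021) and Bei et al. (2026), but are hidden from the benchmark. We know of no earlier bound against a benchmark that reads them.

Our comparison is a prophet inequality in the spirit of Krengel and Sucheston (1977). Spencer et al. (2014) and Bray (2026) study the value of lookahead in queueing and loss systems with Poisson arrivals.

Several ingredients of our proofs are classical. The quadratic form in Lemma 2 follows the energy method for capacities (Benjamini et al. 1995). Accumulating a square root of a logarithm over dyadic scales goes back to Ajtai et al. (1984), and multiscale union bounds over curves to Leighton and Shor (1989). Sums of squared deviations from chords appear in Jones (1990), and our tilted measure is a Riesz product. Gács (2012) and Basu and Sly (2014) study related problems of embedding one random sequence in another with foresight.

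### 1.5. Outline

Section 2 proves the guarantee for the myopic policy. Section 3 constructs the hard instances and combines the two bounds. Section 4 concludes.

## 2. Competitive Ratio of the Myopic Policy

### 2.1. Notation

Logarithms are natural unless a base is shown, and $O(\cdot)$ hides absolute constants. We run the myopic policy with inventories $\rho c_j$ and the hindsight benchmark independently. Let $x_{jt}$ be the probability that user $t$ selects $j$ in the hindsight run. Let $B_j$ be the set of users who find $j$ unavailable in the myopic run with probability more than 1/2.

For a fixed product $j$, we drop the subscript and let $D\sim F_j$. Let $y_t$ be the probability that $t$ selects $j$ in the myopic run, divided by $\rho c_j$. Define
$$m=\sum_t y_t,\qquad h_t=\sum_{s<t}y_s\,\mathbb P(D>a_t-a_s).$$
Because the myopic policy is nonanticipating, $h_t$ is the expected fraction of units that are busy when $t$ arrives. Hence
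$$h_t+y_t\le1\ \text{ for all }t,\qquad m\ge h_t\ge\tfrac12\ \text{ for }t\in B.\tag{1}$$
Also, $\mathrm{ALG}_\rho=\rho\sum_j r_jc_jm_j$.

### 2.2. From Many Products to One Unit

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and there are at most $T$ users, where $T\ge16$. For every integer $\rho\ge1$ and every $\lambda>0$,*
$$\mathrm{HIND}\le O\left(e^{2\lambda}+\frac{\sqrt{\log T/\lambda}+(\log\log T)^2}{\rho}\right)\mathrm{ALG}_\rho .$$

The theorem reduces to the following bound for a single unit.

**Lemma 1.** *Fix a unit of product $j$ in the hindsight run. Let $N$ be its number of uses, and let $N'$ count its uses by users outside $B$. Then*
$$\mathbb E N\le 8e^{2\lambda}\,\mathbb E N'+O(m)\big(\sqrt{\log T/\lambda}+(\log\log T)^2\big).$$

*Proof of Theorem 1.* Let $S_t^*$ be the set offered to $t$ in the hindsight run, and $\mathcal I_t$ the set of products available in the myopic run. The myopic policy could offer $S_t^*\cap\mathcal I_t$. By Assumption 1 and the independence of the runs, its expected revenue from $t$ is therefore at least $\sum_j r_j\,\mathbb P(j\in\mathcal I_t)\,x_{jt}$. Summing over $t$ gives
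$$\sum_j r_j\sum_{t\notin B_j}x_{jt}\le2\,\mathrm{ALG}_\rho.\tag{2}$$
Now multiply the bound of Lemma 1 by $r_j$ and sum over all units of all products. The terms with $N'$ add up to at most $16e^{2\lambda}\mathrm{ALG}_\rho$ by (2). For the remaining terms, use $\sum_jr_jc_jm_j=\mathrm{ALG}_\rho/\rho$. □

### 2.3. The Clock

The next lemma gives each user a position in $[0,1]$ and each duration a set of crossing points. Users who are likely to be blocked lie far, on average, from the crossing points.

**Lemma 2.** *Suppose $B\ne\emptyset$. There are numbers $0\le u_1\le\dots\le u_T\le1$ and nonempty finite sets $P(d)\subset[0,1]$, for $d\in[0,\infty]$, such that:*

*(i) if $s<t$ and $a_t-a_s\ge d$, then $[u_s,u_t]$ meets $P(d)$;*

*(ii) $\mathbb E\,\mathrm{dist}(u_t,P(D))\ge 1/(128m)$ for every $t\in B$.*

*Proof.* Let $\delta$ be the smallest gap between epochs. Clamping durations to $[\delta,a_T-a_1+\delta]$ changes none of the events $\{a_t-a_s\ge d\}$ with $s<t$. We may therefore assume that durations are positive and finite.

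Define the random cells $C_k=\{t:kD\le a_t<(k+1)D\}$ for $k\in\mathbb Z$. For a measure $\mu$ on users, let $\mathcal E(\mu)=\mathbb E\sum_k\mu(C_k)^2$. Two users in the same cell arrive less than $D$ apart, so (1) gives
$$\mathcal E(y)\le\sum_ty_t(y_t+2h_t)\le2m.$$
Two users who arrive less than $D$ apart lie in the same or adjacent cells. For any probability measure $\mu$ on $B$, Cauchy–Schwarz thus gives
$$\tfrac12\le\sum_t\mu_th_t\le\mathbb E\sum_k\mu(C_k)\big(y(C_k)+y(C_{k-1})\big)\le2\sqrt{\mathcal E(\mu)\mathcal E(y)}.$$
Hence $\mathcal E(\mu)\ge1/(32m)$.

For a probability measure $\nu$ on $B$, set
$$u_t=\sum_{s<t}\nu_s+\frac{\nu_t}2,\qquad P(d)=\big\{\nu(\{t:a_t<kd\}):k\in\mathbb Z\big\}.$$
If $s<t$ and $a_t-a_s\ge d$, then $a_s<kd\le a_t$ for some $k$. So (i) holds for every $\nu$.

For $t\in C_k$, we have
$$\mathrm{dist}(u_t,P(D))=\frac{\nu_t}2+\min\big\{\nu(\{s\in C_k:s<t\}),\ \nu(\{s\in C_k:s>t\})\big\}.$$
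Its expectation, denoted $V_t(\nu)$, is thus concave and continuous in $\nu$.

The cell $C_k$ corresponds to an interval of length $\nu(C_k)$. On this interval, the distance to $P(D)$ is a concave tent with integral $\nu(C_k)^2/4$. Each $u_t$ is the midpoint of a piece of length $\nu_t$, and a concave function is at least its average at the midpoint. Therefore $\sum_t\nu_tV_t(\nu)\ge\mathcal E(\nu)/4$. By the minimax theorem, over probability measures on $B$,
$$\max_\nu\min_\mu\sum_t\mu_tV_t(\nu)=\min_\mu\max_\nu\sum_t\mu_tV_t(\nu)\ge\min_\mu\frac{\mathcal E(\mu)}4\ge\frac1{128m}.$$
A maximizing $\nu$ satisfies (ii). □

Lemma 1 now follows from a statement about paths, which we prove in Sections 2.4 and 2.5.

**Proposition 1.** *Let $n=2^K$ with $K\ge2$. Let $f_1,\dots,f_n$ be independent copies of a random 1-Lipschitz function $f:[0,n]\to[0,n]$, and let $V(u)=\mathbb Ef(u)$. Call a nondecreasing $\psi:\{0,\dots,n\}\to[0,n]$ admissible if each $f_i$ has a zero in $[\psi(i-1),\psi(i)]$.*

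*There is a random variable $Z\ge0$, with $\mathbb P(Z>z)\le e^{-z}$ for $z\ge0$, for which the following holds. For every admissible $\psi$ and every $\lambda>0$, at least $ne^{-2\lambda}/4$ indices $i\in\{1,\dots,n\}$ satisfy*
$$V(\psi(i))\le O\big(\sqrt{K/\lambda}+\log^2K+Z\big).$$

The point is that $\psi$ may depend on all the functions $f_i$.

*Proof of Lemma 1.* If $B$ is empty, then $N=N'$. Otherwise $m\ge1/2$, and Lemma 2 applies. For each power of two $n\in[4,T]$, apply Proposition 1 to
$$f_i(u)=n\,\mathrm{dist}(u/n,P(D_i)),\qquad i\le n,$$
where $D_1,D_2,\dots$ is the sequence of the unit. Let $Z^*$ be the largest of the resulting variables $Z$. A union bound gives $\mathbb EZ^*\le1+\log\log_2T$.

If $N\le4$, then $N\le8m$. Otherwise choose the power of two $n$ with $n<N\le2n$, and let $t_0<\dots<t_n$ be the first $n+1$ users of the unit. Since $a_{t_i}-a_{t_{i-1}}\ge D_i$, the path $\psi(i)=nu_{t_i}$ is admissible by Lemma 2(i).

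Consider the indices supplied by Proposition 1. If none of them has $t_i\in B$, then $N\le2n\le8e^{2\lambda}N'$. If one of them does, then $V(\psi(i))\ge n/(128m)$ by Lemma 2(ii), and so
$$N\le2n\le O(m)\big(\sqrt{\log T/\lambda}+(\log\log T)^2+Z^*\big).$$
Adding the bounds from the three cases and taking expectations proves the lemma. □

### 2.4. Tilting Toward Small Slopes

Fix a nondecreasing $\psi:\{0,\dots,n\}\to[0,n]$, and let $H=\lceil2\log_2K\rceil\ge2$. The *dyadic intervals* are the sets of indices obtained from $(0,n]$ by repeated halving.

The *slope* of $I=(x,x']$ is $s_I=(\psi(x')-\psi(x))/|I|$. If $|I|\ge2$, the two halves have slopes $s_I\pm\beta_I$ for some $\beta_I\ge0$. At the midpoint of $I$, the path then differs from its chord by $\beta_I|I|/2$. Define
$$\Delta_I=\sum_{r=0}^{H-1}\max\big\{\beta_J|J|/2:\ J\subseteq I\text{ dyadic},\ |J|=2^{-r}|I|\ge2\big\},$$
where an empty maximum is zero. An index is *calm* if every dyadic interval containing it has slope at most 4. For a measure $\omega$ on indices, write $\bar\omega_I=\omega(I)/|I|$.

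**Lemma 3.** *For every $\lambda>0$ there is a probability measure $\omega$ on $\{1,\dots,n\}$ such that:*

*(i) $1/4\le\bar\omega_J/\bar\omega_I\le4$ whenever $J\subseteq I$ and $|J|\ge2^{-H}|I|$;*

*(ii) the calm indices have measure at least $3/4$;*

*(iii) the relative entropy of $\omega$ with respect to the uniform measure is at most $\lambda$;*

*(iv) $\sum_I\bar\omega_I\Delta_I\le7\sqrt{K/\lambda}+2H^2$.*

*Proof.* Let $\theta_I=\min\{1/H,\lambda\beta_I\}$. Descend from $(0,n]$ to a single index. At each $I$, move to the half with the smaller slope with probability $(1+\theta_I)/2$. Let $\omega$ be the law of the final index. Each step multiplies $\bar\omega$ by $1\pm\theta_I$, which gives (i).

The slope along the descent is nonnegative, starts at no more than 1, and has drift $-\theta_I\beta_I$. The maximal inequality for nonnegative supermartingales gives (ii). Summing the drifts gives
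$$\sum_I\omega(I)\theta_I\beta_I\le1.\tag{3}$$
The step at $I$ has relative entropy at most $\theta_I^2\le\lambda\theta_I\beta_I$ with respect to a fair coin. The chain rule and (3) give (iii).

For (iv), call $J$ *large* if $\lambda\beta_J>1/H$ and *small* otherwise. By (3),
$$\sum_{J\text{ small}}\omega(J)\beta_J^2\le1/\lambda,\qquad\sum_{J\text{ large}}\omega(J)\beta_J\le H.$$
Fix $r<H$, and set $\tau_I=2^{-r/2}|I|/\sqrt{\lambda K}$. The $r$-th maximum in $\Delta_I$ is at most
$$\tau_I+\sum_{J\text{ small}}\frac{(\beta_J|J|/2)^2}{\tau_I}+\sum_{J\text{ large}}\frac{\beta_J|J|}2,$$
where $J$ ranges over the intervals in that maximum. Multiply by $\bar\omega_I$, use $\bar\omega_I\le4\bar\omega_J$ in the two sums, and sum over the $K$ generations of intervals $I$ with $|I|\ge2$. The three terms contribute at most $2^{-r/2}\sqrt{K/\lambda}$, $2^{-r/2}\sqrt{K/\lambda}$ and $2H$, respectively. Summing over $r$ gives (iv). □

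### 2.5. A Union Bound over Sketches

A *sketch* at scale $w\in\{1,2,4,\dots,n\}$ consists of:

- a dyadic *window* $W$ of length $\min\{n,2^Hw\}$;
- a binary tree obtained by halving $W$, whose leaves have length at least $w$;
- a label, *active* or *inactive*, on each leaf;
- an integer $v(x)\in[0,n/w]$ at each endpoint $x$ of a leaf.

Extend $v$ linearly on each leaf. For $i\in W$, let $x_i$ be the largest multiple of $w$ below $i$, and define
$$\hat\psi(i)=w\,v(x_i),\qquad q_i=\mathbb P\big(f(\hat\psi(i))>6w\big).$$
The sketch *survives* if $f_i(\hat\psi(i))\le6w$ for all $i$ in active leaves. Its *exposure* $X$ is the sum of $q_i$ over these indices.

For an internal node $I=(x,x']$, let $\sigma_I=2v(\frac{x+x'}2)-v(x)-v(x')$. The *cost* of the sketch is
$$\Lambda=4\log(2n/w)+\log4+\sum_{I\text{ internal}}\log\big(24(1+|\sigma_I|)^2\big).$$

**Lemma 4.** *Let $Z$ be the smallest nonnegative number such that $X\le\Lambda+Z$ for all surviving sketches. Then $\mathbb P(Z>z)\le e^{-z}$ for $z\ge0$.*

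*Proof.* We first show that $\sum e^{-\Lambda}\le1$ over all sketches. Give each labeled leaf the weight $1/4$ and each internal node the weight $1/(6(1+|\sigma_I|)^2)$. There is one more leaf than there are internal nodes, so $e^{-\Lambda}$ is $(2n/w)^{-4}$ times the product of the weights.

Given the values at the endpoints of an interval, the integers $\sigma_I$ determine all other values inside it. Since $\sum_{\sigma\in\mathbb Z}(1+|\sigma|)^{-2}<3$, induction shows that the products for all trees on that interval sum to at most $\frac14+\frac14+\frac12=1$. At scale $w$, there are at most $(2n/w)^3/2$ choices of a window and its two endpoint values. Hence $\sum e^{-\Lambda}\le\sum_ww/(4n)\le1$.

By independence, a given sketch survives with probability $\prod(1-q_i)\le e^{-X}$. A union bound over the sketches with $X>\Lambda+z$ completes the proof. □

*Proof of Proposition 1.* Take $Z$ from Lemma 4. Fix an admissible $\psi$, and take $\omega$ from Lemma 3. For each scale $w$ and window $W$, form a sketch as follows. Starting from $W$, halve $I$ whenever $|I|>w$ and $\Delta_I>w$. Put $v(x)=\lfloor\psi(x)/w\rfloor$ at the leaf endpoints, and make a leaf active if its slope is at most 4. Every calm index of $W$ lies in an active leaf.

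*The sketch survives.* On a leaf $I$, the path is within $w$ of its chord at every multiple of $w$. This is trivial if $|I|=w$. Otherwise, the deviation is a sum over generations of subintervals $J$ with $|J|\ge2w$, and each generation contributes at most one term, of size at most $\beta_J|J|/2$. As $|I|\le2^Hw$, the deviation is at most $\Delta_I\le w$.

At $x_i$, the chord lies in $[\hat\psi(i),\hat\psi(i)+w]$. On an active leaf, it rises by at most $4w$ between $x_i$ and $x_i+w$. Monotonicity gives
$$\hat\psi(i)-w\le\psi(i-1)\le\psi(i)\le\hat\psi(i)+6w.$$
Since $f_i$ is 1-Lipschitz and has a zero in this range, the sketch survives. The same inequalities give $p_w(\psi(i))\le q_i$, where $p_w(u)=\mathbb P(f(u)>12w)$.

*Bounding one window.* The values $q_i$ and the labels are constant on dyadic intervals of length $w$. Lemma 3(i) therefore yields
$$\sum_{i\in W\text{ calm}}\omega_i\,p_w(\psi(i))\le4\bar\omega_WX\le4\bar\omega_W(\Lambda+Z).$$
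An internal node has $|\sigma_I|\le\beta_I|I|/w+2\le4\Delta_I/w$ and $\bar\omega_W\le4\bar\omega_I$. So the right side is at most a constant times
$$\bar\omega_W\big(\log(2n/w)+Z\big)+\sum_{I\subseteq W:\ \Delta_I>w}\bar\omega_I\big(1+\log(\Delta_I/w)\big).\tag{4}$$

*Summing over windows and scales.* We have $V(u)\le12+12\sum_ww\,p_w(u)$. Multiply (4) by $w$ and sum over $W$ and $w$. For the first term, note that $\sum_W\bar\omega_W=1/|W|$ and $w/|W|\le K^{-2}+w/n$. There are $K+1$ scales, so this term totals $O(1+Z)$. For the second term, the sum of $w(1+\log(\Delta/w))$ over powers of two $w<\Delta$ is $O(\Delta)$. By Lemma 3(iv),
$$\sum_{i\text{ calm}}\omega_iV(\psi(i))\le O\big(\sqrt{K/\lambda}+\log^2K+Z\big).$$

Let $G$ be the set of calm indices at which $V(\psi(i))$ is at most four times this bound. Markov's inequality and Lemma 3(ii) give $\omega(G)\ge1/2$. Applying the data processing inequality to the event $G$, Lemma 3(iii) gives
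$$\lambda\ge\omega(G)\log(n/|G|)-\log2.$$
Hence $|G|\ge ne^{-2\lambda}/4$. □

### 2.6. Distributions with a Constant Guarantee

An unbounded loss requires distributions whose mean is far above their median.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold. Suppose also that each $F_j$ has a number $d_j>0$ with $\mathbb P(D\ge d_j)\ge1/2$ and $\mathbb ED\le A\,d_j$. Then $\mathrm{HIND}\le(20+8A)\,\mathrm{ALG}$.*

*Proof.* Take $\rho=1$, and fix a unit of a product with $B\ne\emptyset$. Call a use *long* if it lasts at least $d=d_j$. Consider the walk $W_k=k-4\,|\{i\le k:D_i\ge d\}|$. The process $(3/2)^{W_k}$ is a supermartingale, so $\mathbb E\sup_kW_k\le2$. Thus $\mathbb EN$ is at most 2 plus four times the expected number of long uses.

Let $z_t$ be the probability that user $t$ starts a long use of this unit. An interval of length $D$ contains at most $1+D/d$ such starts. By (1),
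$$\sum_{t\in B}z_t\le2\sum_tz_th_t=2\sum_sy_s\sum_{t>s}z_t\,\mathbb P(D>a_t-a_s)\le2(1+A)m.$$
Since $m\ge1/2$, we get $\mathbb EN\le4\,\mathbb EN'+(12+8A)m$. This also holds if $B$ is empty. Weight by $r_j$, sum over units, and apply (2). □

Exponential distributions, and geometric distributions on $\{1,2,\dots\}$, satisfy the hypothesis with $A=2$.

## 3. Heavy-Tailed Usage Times: Family of Hard Instances

We now show that Theorem 1 has the right order, even for policies that know the arrivals.

**Theorem 2.** *Let $T$ be sufficiently large and $1\le\lambda\le\log T$. There is an instance with one product of price 1 and at most $T$ users, each of whom selects the product whenever it is offered, such that for every integer $\rho\ge1$,*
$$\mathrm{OPT}_\rho\le O\left(\rho\sqrt{\frac{\lambda}{\log T}}+e^{-\lambda}+\frac1{\log T}\right)\mathrm{HIND}.$$

Most users will arrive in *peak* slots, where a nonanticipating policy is usually blocked. A few will arrive in *spare* slots. The benchmark uses these to move past the parts of a sequence that do not fit the peaks.

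### 3.1. Usage Times and Slots

Let $b=64$ and $n=b^K$, with $K$ large. The $i$-th use of a unit has a *level* $\kappa_i\in\{0,\dots,K\}$, with $\mathbb P(\kappa_i\ge k)=b^{-k}$. It lasts $\ell_{\kappa_i}$, where $\ell_k=(4n^2)^k$.

Let $L$ be a positive multiple of $b$, to be chosen in Lemma 6, and let $M=(L+2b)n$. Time consists of *blocks* $p=0,\dots,M-1$. *Digit $k$* of $p$ is $\lfloor p/b^k\rfloor\bmod b$. The *height* $\eta(p)$ is the largest $k\in\{0,\dots,K\}$ such that digits $1,\dots,k$ are all nonzero.

Block $p$ consists of one peak slot followed by $n$ spare slots, each of length $2\ell_{\eta(p)}$. The users of a slot arrive at distinct epochs, less than one time unit after it starts. Two properties follow.

**(P1)** A use of level at most $\eta(p)$ that starts in a slot of block $p$ ends within that slot.

**(P2)** Suppose digit $k$ of $p$ is zero, where $1\le k\le K$. The *$k$-zone* of $p$ consists of the $b^k$ blocks $p'$ with $\lfloor p'/b^k\rfloor=\lfloor p/b^k\rfloor$. They all have height less than $k$, so their total length is at most $2b^k(n+1)\ell_{k-1}\le\ell_k$. Hence a use of level $k$ that starts in this zone lasts to the end of it.

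**Lemma 5.** *For any numbers of users in the slots and any nonanticipating policy, the expected number of uses of a given unit that start in peak slots is $O(M/K)$.*

*Proof.* Call an even $k\in[2,K]$ *exposed* at $p$ if digit $k$ is zero and digit $k-1$ is less than $b/2$. Let $\chi(p)$ be the number of exposed values.

Suppose a use starts in the peak slot of $p$ and its level $k$ is exposed at $p$. Assign to it the blocks from $p$ to the end of the $k$-zone. There are at least $b^k/2$ of them. By (P2), different uses of the unit receive disjoint sets of blocks.

The level is independent of the decision to start the use, and it equals $k$ with probability at least $b^{-k}/2$. So a use in the peak slot of $p$ receives at least $\chi(p)/4$ blocks in expectation. If $z_p$ is the expected number of uses starting in that slot, then $\sum_pz_p\chi(p)\le4M$. Also $z_p\le1$, because every use lasts at least one time unit.

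Since $b^{K+1}$ divides $M$, for uniform $p$ the variable $\chi(p)$ is binomial with parameters $\lfloor K/2\rfloor$ and $1/(2b)$. By Chebyshev's inequality, it is below half its mean for only $O(M/K)$ blocks. The other blocks have $\chi(p)=\Omega(K)$, and so contribute $O(M/K)$ in total. □

### 3.2. A Schedule in Hindsight

**Lemma 6.** *For every $\lambda\ge1$, one can choose $L=\Theta(\sqrt{\lambda K})$ so that the following holds. There is a randomized rule that reads $\kappa_1,\dots,\kappa_n$ and assigns the first $n$ uses of a unit to strictly increasing slots, with each use ending within its slot. The expected number of spare slots used is at most $\varepsilon n$, where $\varepsilon=O(e^{-\lambda}+1/K)$.*

*Proof.* We give use $i$ a real position $u_i$, initially $Li+bn$, and perturb the positions once for each $k=K,K-1,\dots,1$.

*Step 1: the perturbations.* At stage $k$, mark the indices with $\kappa_i\ge k$. Group the gaps between consecutive marked indices in sevens, from the left, leaving at most six over. Cut the longest gap of each full group. This splits the marked indices into clusters of at most 13.

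Call a shift *valid* for a cluster if it puts all of the cluster's current positions at distance at least $2b^k$ from $b^{k+1}\mathbb Z$. Consider the 14 shifts $4b^k,8b^k,\dots,56b^k$. Any two differ by between $4b^k$ and $52b^k$, so each position rules out at most one. Hence one of them is valid. Likewise, one of their negatives is valid. Choose randomly between a valid positive and a valid negative shift, with probabilities that make the mean zero.

Define $g_k(i)$ to equal the chosen shift on the span of each cluster. Make it linear across cut gaps and constant beyond the outermost clusters. If no index is marked, let $g_k=0$. Add $g_k(i)$ to every $u_i$.

The stages after $k$ move each position by at most $56\sum_{l<k}b^l<b^k$. So if $\kappa_i\ge k$, the final $u_i$ is more than $b^k$ from $b^{k+1}\mathbb Z$, and digit $k$ of $\lfloor u_i\rfloor$ is nonzero. The total movement is less than $bn$. Thus
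$$0<u_i<M,\qquad\eta(\lfloor u_i\rfloor)\ge\kappa_i\qquad\text{for all }i.\tag{5}$$

*Step 2: the increments.* Fix $i<n$. We have $u_{i+1}-u_i=L+S$, where $S=\sum_k\xi_k$ and $\xi_k=g_k(i+1)-g_k(i)$. Given the levels, $\xi_K,\dots,\xi_1$ are martingale differences.

Let $R_k$ be the distance from $i$ to the eighth nearest index marked at stage $k$, or $\infty$ if there are fewer than eight. Let $Y_k=(b^k/R_k)^2$ if $R_k\le b^k$, and $Y_k=0$ otherwise. We have $\xi_k=0$ unless $[i,i+1]$ lies in a cut gap. If that gap has length $\gamma$, then $|\xi_k|\le112b^k/\gamma$, and its group shows that $R_k\le7\gamma$. Therefore $\xi_k^2\le784^2(1+Y_k)$. Define
$$Q=784^2\sum_k(1+Y_k),$$
which depends only on the levels.

For $r\ge1$, we have $\mathbb P(R_k\le r)\le(3r/b^k)^8$. Hence $\mathbb EY_k^3=O(1)$.

Now take $k<l$. The variable $Y_k$ depends only on the levels of indices within $b^k$ of $i$. Let $Y_l'$ be $Y_l$ recomputed with those indices unmarked. Then $Y_l'\le Y_l$, and $Y_l'$ is independent of $Y_k$. Moreover, $Y_l'\ne Y_l$ with probability at most $3b^{k-l}$. Hölder's inequality gives
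$$\mathrm{Cov}(Y_k,Y_l)\le\mathbb E[Y_kY_l;\,Y_l'\ne Y_l]=O(b^{(k-l)/3}).$$
It follows that $\operatorname{Var}Q=O(K)$ and $K\le\mathbb EQ\le C_0K$ for an absolute constant $C_0$. With $Q_0=2C_0K$, we get
$$\mathbb E[Q;\,Q>Q_0]\le2\operatorname{Var}Q/\mathbb EQ=O(1).$$

Given the levels, $S$ has second moment at most $Q$. By the Azuma–Hoeffding inequality, $|S|>L/2$ has conditional probability at most $2e^{-L^2/(8Q)}$. The conditional mean of $|S|\,\mathbf 1\{|S|>L/2\}$ is thus at most $\sqrt{2Q}\,e^{-L^2/(16Q)}$, and also at most $2Q/L$. Use the first bound when $Q\le Q_0$ and the second otherwise.

Let $L$ be the smallest multiple of $b$ with $L^2\ge16Q_0\lambda$. The *deficit* $d_i=(L/2-(u_{i+1}-u_i))^+$ then satisfies
$$\mathbb Ed_i\le\mathbb E\big[|S|;\,|S|>L/2\big]\le L\cdot O(e^{-\lambda}+1/K).\tag{6}$$

*Step 3: the slots.* Call $i$ *regular* if $u_{i'}\le u_i-1$ for all $i'<i$ and $u_{i'}\ge u_i+1$ for all $i'>i$. If the first condition fails at $i'$, then
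$$\sum_{s=i'}^{i-1}d_s>(i-i')L/2-1\ge(i-i')L/4.$$
Choose the largest failing $i$ and such an $i'$, then repeat among the indices up to $i'$. The resulting intervals $(i',i]$ are disjoint and cover all failures. So the first condition fails for at most $(4/L)\sum_sd_s$ indices, and by symmetry so does the second. By (6), the expected number of irregular indices is at most $\varepsilon n$.

Assign a regular $i$ to the peak slot of block $\lfloor u_i\rfloor$. For each maximal run of irregular indices, pick a member $i^*$ of highest level. Assign the run, in order, to the first spare slots of block $\lfloor u_{i^*}\rfloor$. Regularity makes the slots strictly increasing. By (5) and (P1), each use ends within its slot. □

### 3.3. The Instance

*Proof of Theorem 2.* Let $K=\lfloor\log T/(11\log b)\rfloor$, and take $L$ from Lemma 6. There are $M'=M(n+1)$ slots. Let $\pi_s$ be the probability that the rule of Lemma 6 uses slot $s$.

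Give the product $c=(M')^3$ units, and place $\lfloor c\pi_s+c/M'\rfloor$ users in slot $s$. There are at most $c(n+1)$ users in total, and at most $c(\varepsilon n+1)$ in spare slots. Because $\lambda\le\log T$, we have $L=O(K)$. For large $T$, the number of users is therefore at most $n^{11}\le T$.

The hindsight benchmark can apply the rule independently to each unit. The number of units assigned to slot $s$ is then binomial with mean $c\pi_s$. By Chebyshev's inequality, it exceeds $c\pi_s+c/M'$ with probability at most $1/(4M')$. So with probability at least 3/4, every slot has enough users and all $c$ schedules can be carried out. Hence $\mathrm{HIND}\ge3cn/4$.

On the other hand, Lemma 5 gives
$$\mathrm{OPT}_\rho\le\rho c\cdot O(M/K)+c(\varepsilon n+1).$$
Since $M=O(n\sqrt{\lambda K})$ and $K=\Theta(\log T)$, the theorem follows. □

**Corollary 1.** *Let $T$ be sufficiently large, let $\rho$ be an integer with $1\le\rho\le\sqrt{\log T}$, and let $\Gamma=\sqrt{\log T}/\rho$. Over instances with at most $T$ users that satisfy Assumptions 1 and 2, the infima of $\mathrm{ALG}_\rho/\mathrm{HIND}$ and of $\mathrm{OPT}_\rho/\mathrm{HIND}$ are both*
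$$\Theta\big(\sqrt{\log(e\Gamma)}\,/\,\Gamma\big).$$
*For $\rho=1$, this is $\Theta(\sqrt{\log\log T/\log T})$.*

*Proof.* Apply Theorem 1 with $\lambda=\frac14\log(e\Gamma)$. Each of its three terms is $O(\Gamma/\sqrt{\log(e\Gamma)})$; for the last one, use $\log(e\Gamma)=O(\log\log T)$. Then apply Theorem 2 with $\lambda=\log(e\Gamma)$, and note that $\mathrm{ALG}_\rho\le\mathrm{OPT}_\rho$. □

## 4. Conclusions

When usage times belong to the units, knowing them in advance is worth a factor of order $\sqrt{\log T/\log\log T}$ in the worst case. Knowing the arrivals is worth at most a factor of two (Gong et al. 2022). The myopic policy knows neither, and still has the best possible order of guarantee against a benchmark that knows both.

We have not optimized constants, and the bounds are tight in terms of the number of users. The epochs of our hard instances span $\exp(\Theta(\log^2T))$ time units. If time is divided into periods and empty periods count toward $T$, Theorem 1 still holds, but we do not claim that it is tight.

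Two further questions remain open. One is the exact constant for specific distributions, such as the geometric. The other is the ratio when all units of a product draw from one shared sequence.
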